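# Conformal Quantile Tracking: Handling Correlated & Unmodeled Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels arrive only occasionally, online conformal prediction can compensate by reweighting the labels it does receive. Intermittent quantile tracking (IQT) and its successors assume that each label is revealed with a positive probability given the entire past. Bursts and fixed schedules violate this assumption, and IQT can converge to the wrong coverage level even when feedback is pairwise independent. We show that second moments suffice. Let $\Sigma$ be the root-mean-square error of the weighted labels in estimating the sum of a worst-case fixed bounded sequence. For every data sequence of length $T$ and every joint law of the feedback, dithered quantile tracking (DQT) has cumulative coverage error and regret $\tilde O(\Sigma+\sqrt T+W)$, where $W$ bounds the weights. The dependence on $\Sigma$ is optimal up to logarithms. We then remove the observation model altogether. Under stationary ergodic feedback, nontrivial long-run coverage is possible if and only if every fixed set of rounds of positive lower density almost surely contains a label. One algorithm, which knows nothing about the feedback law, succeeds in all these cases.

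## 1 Introduction

Online conformal prediction calibrates the prediction sets of a deployed model without distributional assumptions on the data (Gibbs & Candès, 2021). It needs labels to do so, and a human supervisor supplies them only some of the time.

Zhao et al. (2025) address this with IQT, which divides each update by the probability of receiving the label. Their analysis and later refinements need this probability to be positive *conditionally on everything that has happened*. A supervisor who works in shifts does not fit that model. We may know how often such a person is present and how their presence is correlated over time, yet the past can make their absence certain.

We argue that this weaker knowledge is enough. For a fixed sequence of errors, the accuracy of a weighted count is a variance calculation. The difficulty is that an online algorithm's errors are not fixed. Its threshold remembers earlier feedback, and so becomes correlated with later feedback. Section 3 gives an example where this biases IQT permanently.

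Our first contribution is DQT, whose coverage error and regret are bounded, up to logarithms, by the variance calculation for a fixed sequence (Proposition 1). No independence, martingale or mixing property is assumed. A lower bound shows that the resulting rate is essentially the best possible (Proposition 2).

Our second contribution concerns a learner with no observation model. We determine exactly which stationary ergodic feedback processes allow long-run coverage, and give one algorithm that works for all of them (Proposition 3).

## 2 Related Work

**Online Conformal Prediction with Missing Labels.** IQT extends quantile tracking (Angelopoulos et al., 2023; 2024). Wang et al. (2025) bound its expected coverage and regret within a mirror descent framework. The strongest bound on realized coverage that we know is due to Qiao et al. (2026). They obtain the rate $(Tp_{\min})^{-1/2}$ with high probability, a matching lower bound for nondegenerate algorithms, and a doubly robust variant. They assume fresh randomization with conditional probabilities at least $p_{\min}$. Tu & Giesecke (2026) bound expected coverage when the conditional probability is constant. All of these guarantees rest on conditional probabilities given the past, which we do not use.

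**Estimation from Dependent Samples.** Chen et al. (2020) study offline estimation of a worst-case fixed sequence under an arbitrary sampling law, and $\Sigma$ is an instance of their error criterion. Duchi et al. (2012) analyze gradient methods with dependent samples under mixing conditions, which second moments do not imply. Proposition 3 is related in spirit to alias-free sampling (Shapiro & Silverman, 1960).

**Techniques.** Smoothing a discontinuous controller with noise is classical (Zames & Shneydor, 1976), and nonlinear integrators appear in Angelopoulos et al. (2023). Recomputing a center at doubling times follows consistent clustering (Lattanzi & Vassilvitskii, 2017). Lemma 2 is a discrete endpoint form of the inequality of Young (1936). Lemma 4 adapts the variational Rademacher–Menshov argument (Lewko & Lewko, 2012). The separation step in Lemma 7 follows the Hahn–Banach approach to dense models (Gowers, 2010).

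## 3 Online Conformal Prediction with Correlated Feedback

**Setting.** Fix $\alpha\in(0,1)$, a horizon $T\ge2$, and any sequence $(x_t,y_t)$ with scores $s_t=s(x_t,y_t)\in[0,B]$. In round $t$ the learner picks a threshold $q_t$ and outputs $\{y:s(x_t,y)\le q_t\}$. It sees $y_t$ only if $\mathrm{obs}_t=1$. Write $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$, and let $\ell(q,s)=(\mathbf 1\{s>q\}-\alpha)(s-q)$ be the quantile loss. We study
$$
S_n=\sum_{t\le n}(\mathrm{err}_t-\alpha),\qquad
\mathrm{Reg}_T=\sum_{t\le T}\ell(q_t,s_t)-\min_{u\in[0,B]}\sum_{t\le T}\ell(u,s_t).
$$
Both sums include the unlabeled rounds. Regret is needed because alternating between empty and full sets controls $S_n$ with no labels at all.

**Background: Intermittent Quantile Tracking.** Let $p_t$ be the conditional probability of feedback given the past. With a constant step size, IQT updates
$$
q_{t+1}=q_t+\frac{\gamma}{p_t}(\mathrm{err}_t-\alpha)\,\mathrm{obs}_t .
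$$
Proposition 1 of Zhao et al. (2025) then reads $|S_T|\le B/\gamma+1/p_{\min}$. This must be understood as a bound on $|\mathbb E S_T|$, as in Wang et al. (2025). It cannot hold on every path, since it may happen that no label arrives.

Even the bound in expectation fails if $p_t$ is only a marginal probability. Take $\alpha=p_t=1/2$, any $\gamma>0$, and $s_t=q_1$ for all $t$. Each label moves the threshold between $q_1$ and $q_1-\gamma$. Thus $\mathrm{err}_t=1$ exactly when the number of earlier labels is odd. Let feedback come in independent triples $(X,Y,X\oplus Y)$, where $X,Y$ are independent fair bits. These indicators are pairwise independent. The errors in a triple are $(0,X,X\oplus Y)$, so the miscoverage rate tends to $1/3$ instead of $1/2$.

**Observation Model.** At the end of round $t$ the learner has a weight $w_t\in[0,W]$, where $W\ge1$ and $w_t=0$ whenever $\mathrm{obs}_t=0$. The standard choice is $w_t=\mathrm{obs}_t/p_t$, with $p_t$ either marginal or conditional. The joint law of the weights is arbitrary. It may depend on the data and on the sets issued so far. We use it only through the *sampling error* $\Sigma$, defined with $\xi_t=w_t-1$ by
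$$
\Sigma^2=\max_{a\in[-1,1]^T}\mathbb E\Big(\sum_{t\le T}a_t\xi_t\Big)^2\ \le\ \sum_{r,t\le T}\big|\mathbb E\,\xi_r\xi_t\big|. \tag{1}
$$
The maximum is over deterministic vectors.

**Dithered Quantile Tracking (DQT).** We add noise to the threshold so that its fine structure cannot affect the errors. Noise of a fixed width could cause linear regret. We therefore make the width proportional to the distance from a center, and move the center rarely.

Let $\phi$ be the distribution function of the average of three independent uniform variables on $[-1,1]$. For each center $m\in\mathcal M=\{0,B/T,\dots,B\}$, define
$$
\psi_m(x)=100\operatorname{asinh}\big(T(x-m)/B\big).
$$
The tracker with center $m$ starts at $\theta_1^m=0$ and follows
$$
e_t^m=\phi\big(\psi_m(s_t)-\theta_t^m\big),\qquad
\theta_{t+1}^m=\theta_t^m+\gamma w_t(e_t^m-\alpha). \tag{2}
$$
This update needs $s_t$ only when $w_t>0$.

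> **Algorithm 1 (DQT).** Set $m_1=0$. For $t=1,\dots,T$:
>
> 1. Draw $Z_t\sim\phi$ independently of the past and use $q_t=\psi_{m_t}^{-1}(\theta_t^{m_t}+Z_t)$.
> 2. Apply (2). With $e_t=e_t^{m_t}$, record the mass $v_t=w_te_t(1-e_t)$.
> 3. If $v_1+\dots+v_t$ has just reached one of $W,2W,4W,\dots$, let $m_{t+1}$ be the point of $\mathcal M$ nearest to a $v$-weighted median of the scores so far. Compute its tracker by replaying the stored labels from round 1. Otherwise set $m_{t+1}=m_t$.

Let $\Lambda=1+\lceil\log_2(T+1)\rceil$. There are at most $\Lambda$ replays.

**Proposition 1.** *There is a universal constant $C$ such that, for every data sequence, every law of the weights and every $0<\gamma\le1/(2W)$, DQT satisfies*
$$
\mathbb E\max_{n\le T}|S_n|+\frac{\mathbb E(\mathrm{Reg}_T)_+}{B}
\ \le\ C\Big(\frac{\Lambda^2}{\gamma}+\gamma\big(T+\Lambda^8\Sigma^2\big)\Big). \tag{3}
$$

The absolute value is inside the expectation, so (3) controls realized coverage. The proof is in Appendix A. It compares each tracker with its deterministic full-feedback version. Their difference has small square variation, which prevents it from correlating with the weights. Monotonicity in $m$ makes this true for all centers at once.

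*Practical Note: Choosing the Step Size.* Given a bound $\bar\Sigma\ge\Sigma$, take $\gamma=\min\{1/(2W),\ \Lambda(T+\Lambda^8\bar\Sigma^2)^{-1/2}\}$. The right side of (3) becomes
$$
O\big(\Lambda^5\bar\Sigma+\Lambda\sqrt T+\Lambda^2W\big). \tag{4}
$$

### 3.1 Examples and Lower Bounds

We apply (1) and (4) with $w_t=\mathrm{obs}_t/p$, where $p\ge1/T$ is the marginal feedback probability. The last column bounds both $\mathbb E|S_T|/T$ and the average regret divided by $B$.

| Feedback | $\Sigma^2$ | Rate |
|---|---|---|
| Pairwise independent | $\le T/p$ | $\tilde O\big((pT)^{-1/2}\big)$ |
| Uncorrelated at lags $\ge b$ | $\le 2bT/p$ | $\tilde O\big((pT/b)^{-1/2}\big)$ |
| Correlation $O(k^{-\beta})$ at lag $k$, $0<\beta<1$ | $O(T^{2-\beta}/p)$ | $\tilde O\big((pT^{\beta})^{-1/2}\big)$ |

The first row includes the example on which IQT fails. It also includes the nontrivial parities of $d$ fair bits, where $T=2^d-1$ and the first $d$ rounds can determine all later feedback. The model of Zhao et al. is covered too, with fewer logarithms (Appendix A.1).

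**Proposition 2.** *For each $\alpha$ there is $c>0$ such that the following hold, even for algorithms that know the feedback law. In both parts, $w_t=\mathrm{obs}_t/p$.*

*(a) Let $b$ divide $T$. Reveal each of the $T/b$ consecutive blocks of $b$ labels independently with probability $p\in(0,1/2]$, so that $\Sigma^2=Tb(1-p)/p$. Any algorithm with $\mathbb E\,\mathrm{Reg}_T\le cBT$ on every sequence has $\mathbb E|S_T|\ge c\min\{\Sigma,T\}$ on some sequence.*

*(b) Let $\sqrt T\le b\le T$ and $p=1/2$. Let the last $b$ rounds share one coin and give every other round its own, so that $\Sigma^2=T-b+b^2$. Any algorithm has $\mathbb E\,\mathrm{Reg}_T\ge cB\Sigma$ on some sequence.*

So the dependence on $\Sigma$ in (4) is optimal up to logarithms, for coverage and for regret. For $b=1$, part (a) has the same dependence on $T$ and $p$ as the lower bound of Qiao et al. (2026). The proof is in Appendix B.

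## 4 Balanced Block Tracking: Coverage without an Observation Model

DQT takes its weights as given. We now ask when a learner can manage with no information about the feedback.

**Setup.** Let $(\mathrm{obs}_t)$ be stationary, ergodic, and independent of the data and of the learner's randomness. Algorithms may know $T$. A *blind spot* is a deterministic set $H\subseteq\mathbb N$ of positive lower density such that
$$
\mathbb P(\mathrm{obs}_t=0\text{ for all }t\in H)>0 .
$$
Call an algorithm *consistent* if, on i.i.d. uniform scores, $\frac1T\sum_{t\le T}\mathbb P(|q_t-(1-\alpha)B|>\varepsilon)\to0$ for every $\varepsilon>0$. This mild requirement excludes alternating between empty and full sets.

**Choosing the Weights.** The learner builds weights from the observed pattern by making them look uniform at every frequency. For $\lambda\in\mathbb R^n$, put
$$
U(\lambda)=\sup_{\omega\in\mathbb R}\Big|\sum_{j=1}^n\Big(\lambda_j-\frac1n\Big)e^{\mathrm i\omega j}\Big|.
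$$

> **Algorithm 2 (Balanced block tracking).** For $T\ge 4$, let $n=\lfloor\sqrt T\rfloor$ and $K=\lfloor T/n\rfloor-1$. Draw $R$ uniformly from $\{0,\dots,n-1\}$. Set $q^{(1)}=0$, and use threshold $0$ outside the blocks below. For $k=1,\dots,K$:
>
> 1. Use $q^{(k)}$ in the rounds $t_{k,j}=(k-1)n+R+j$, for $1\le j\le n$.
> 2. Let $\lambda$ minimize $U$ among probability vectors supported on the observed positions, breaking ties by a fixed rule. If there are no labels, set $\lambda=0$.
> 3. Set $q^{(k+1)}=q^{(k)}+BK^{-1/2}\sum_j\lambda_j(\mathrm{err}_{t_{k,j}}-\alpha)$.

**Proposition 3.** *For stationary ergodic feedback, the following are equivalent.*

*(a) There is no blind spot.*

*(b) Algorithm 2 has $\mathbb E|S_T|=o(T)$ and $\mathbb E(\mathrm{Reg}_T)_+=o(T)$, uniformly over data sequences.*

*(c) Some consistent algorithm, possibly knowing the feedback law, has $\mathbb E|S_T|=o(T)$ on every data sequence.*

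The proof is in Appendix C. It also shows that these conditions hold for every weakly mixing process with $\mathbb E\,\mathrm{obs}_1>0$. This includes zero-entropy processes, whose conditional probabilities given the infinite past are all $0$ or $1$. The conditions fail when exactly every second label is revealed, even if the phase is random.

## 5 Conclusion

Calibration from intermittent labels does not need a conditional model of the feedback. Second moments give nearly optimal finite-sample coverage and regret. For stationary ergodic feedback, blind spots are the only obstacle to long-run coverage.

As in Proposition 1 of Zhao et al., the data sequence is arbitrary but fixed. Our results for correlated feedback do not cover data that react to the feedback. DQT also uses a known horizon, a constant step size and the observed scores, and we do not know the best power of the logarithm in (4).

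## References

- A. Angelopoulos, E. Candès, R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.
- A. Angelopoulos, R. Barber, S. Bates. Online conformal prediction with decaying step sizes. *ICML*, 2024.
- I. Assani. *Wiener Wintner Ergodic Theorems*. World Scientific, 2003.
- J. Bourgain. Double recurrence and almost sure convergence. *J. Reine Angew. Math.* 404, 1990.
- J. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.
- J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. *SIAM J. Optim.* 22, 2012.
- M. Einsiedler, T. Ward. *Ergodic Theory with a View towards Number Theory*. Springer, 2011.
- I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
- W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.* 42, 2010.
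- S. Lattanzi, S. Vassilvitskii. Consistent $k$-clustering. *ICML*, 2017.
- A. Lewko, M. Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. *J. Funct. Anal.* 262, 2012.
- X. Qiao, Y. Lin, K. Ji, X. Wang, T. Yao. Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811, 2026.
- H. Shapiro, R. Silverman. Alias-free sampling of random noise. *J. SIAM* 8, 1960.
- D. Tu, K. Giesecke. Online conformal prediction for non-exchangeable panel data. arXiv:2605.17705, 2026.
- B. Wang, M. Zecchin, O. Simeone. Mirror online conformal prediction with intermittent feedback. arXiv:2503.10345, 2025.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.
- G. Zames, N. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control* 21, 1976.
- M. Zhao, R. Simmons, H. Admoni, A. Ramdas, A. Bajcsy. Conformalized interactive imitation learning: Handling expert shift and intermittent feedback. *ICLR*, 2025. arXiv:2410.08852.

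# Appendix

We rescale so that $B=1$. The letter $C$ denotes universal constants.

## A Proof of Proposition 1

The density $\phi'$ is supported on $[-1,1]$ and is at most $3/2$. By Fourier inversion,
$$
\phi'(y)=\int\kappa(\omega)e^{\mathrm i\omega y}\,d\omega,\qquad
\kappa(\omega)=\frac1{2\pi}\Big(\frac{\sin(\omega/3)}{\omega/3}\Big)^3,\qquad
\int(1+|\omega|)\,|\kappa(\omega)|\,d\omega<\infty .
$$
We first bound the iterates. Let $\Theta=100\operatorname{asinh}(T)+2\le C\Lambda$.

**Lemma 1.** *For any weights in $[0,W]$, we have $|\theta_t^m|\le\Theta$. On $[-\Theta-1,\Theta+1]$, the map $\psi_m^{-1}$ takes values in $[-2,3]$ and has derivative at most $1$.*

*Proof.* We have $|\psi_m(s_t)|\le\Theta-2$, and each step has size at most $1/2$. If $\theta_t^m\ge\Theta-1$, then $e_t^m=0$ and the tracker cannot increase. If $\theta_t^m\le1-\Theta$, then $e_t^m=1$ and it cannot decrease. The second claim follows from $\psi_m^{-1}(z)=m+\sinh(z/100)/T$ and $\sinh(\operatorname{asinh}T+0.03)\le2T$. ∎

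For $x,f\in\mathbb C^T$, define
$$
\|x\|=\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}\Big|\sum_{t\in I}x_t\Big|^2\Big)^{1/2},\qquad
[f]=\max_{t_0<\dots<t_k}\Big(\sum_i|f_{t_{i+1}}-f_{t_i}|^2\Big)^{1/2},
$$
where $\mathcal I$ ranges over families of disjoint intervals. These are a norm and a seminorm. Products of sequences are taken entrywise. For $0\le j<\Lambda$, let $\mathcal D_j$ be the partition of $\{1,\dots,T\}$ into consecutive blocks of length $2^j$, the last possibly shorter.

**Lemma 2.** *If $f_1=0$, then $\max_n\big|\sum_{t\le n}f_tx_t\big|\le\Lambda\,[f]\,\|x\|$.*

*Proof.* Let $f^{(j)}_t$ be the value of $f$ at the first point of the block of $\mathcal D_j$ containing $t$. Then $f^{(0)}=f$ and $f^{(\Lambda-1)}=0$. The difference $f^{(j)}-f^{(j+1)}$ is constant on each block of $\mathcal D_j$. It is zero on a left child. On a right child $J$ it equals $f_{\min J}-f_{\min J-2^j}$. These increments do not overlap, so their squared moduli sum to at most $[f]^2$. Cauchy–Schwarz over the intervals $J\cap[1,n]$ gives
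$$
\Big|\sum_{t\le n}\big(f_t^{(j)}-f_t^{(j+1)}\big)x_t\Big|\le[f]\,\|x\|.
$$
Now sum over $j$. ∎

**Lemma 3.** *Let $\delta_1=0$ and $\delta_{t+1}=\beta_t\delta_t+x_t$, with arbitrary $\beta_t\in[0,1]$. Then $[\delta]\le3\|x\|$.*

*Proof.* For fixed $x$, the sequence $\delta$ is affine in each $\beta_t$ separately. By convexity we may assume that every $\beta_t\in\{0,1\}$. Divide time into runs, starting a run at $1$ and at each $t$ with $\beta_t=0$. For $t\ge2$, $\delta_t$ is the sum of $x$ over an initial segment of the run containing $t-1$.

Fix $t_0<\dots<t_k$. If $\beta=1$ throughout $[t_i,t_{i+1})$, the increment of $\delta$ is the sum of $x$ over that interval. Such pairs contribute at most $\|x\|^2$ in total.

For each remaining pair, bound the squared increment by $2|\delta_{t_i}|^2+2|\delta_{t_{i+1}}|^2$. A new run starts in $(t_i-1,t_{i+1}-1]$. So, over these pairs, the positive points $t_i-1$ lie in distinct runs, and so do the points $t_{i+1}-1$. These pairs contribute at most $4\|x\|^2$. Hence $[\delta]^2\le5\|x\|^2$. ∎

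Next, let $A_1,A_2,\dots$ be disjoint deterministic sets of rounds, and let $\epsilon_t$ be deterministic signs. Give each set an additional independent random sign, apply (1), and average. This yields
$$
\sum_k\mathbb E\Big(\sum_{t\in A_k}\epsilon_t\xi_t\Big)^2\le\Sigma^2. \tag{5}
$$
Taking singletons gives $\mathbb E\sum_tw_t^2\le2T+2\Sigma^2$.

**Lemma 4.** *Let $a_t^m\in\mathbb C$ be deterministic. Suppose that, for each $t$, the sum of $|a_t^0|$ and the total variation of $m\mapsto a_t^m$ on $\mathcal M$ is at most $A$. Then*
$$
\Big(\mathbb E\max_{m\in\mathcal M}\|a^m\xi\|^2\Big)^{1/2}\le3A\Lambda^2\Sigma .
$$

*Proof.* By scaling and taking real and imaginary parts, it suffices to prove the bound $\sqrt2\Lambda^2\Sigma$ for real arrays with $A=1$. The left side is convex in the array. For each $t$, the admissible functions form the convex hull of the functions $m\mapsto\pm\mathbf 1\{m\ge r\}$ with $r\in\mathcal M$. We may therefore assume that $a_t^m=\epsilon_t\mathbf 1\{r_t\le m\}$.

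Every time interval is a disjoint union of dyadic blocks, with at most two from each $\mathcal D_j$. Minkowski's inequality gives
$$
\|x\|\le\sqrt2\sum_{j<\Lambda}\Big(\sum_{J\in\mathcal D_j}\Big|\sum_{t\in J}x_t\Big|^2\Big)^{1/2}.
$$
Let $\mathcal D_i'$ be the analogous partitions of $\mathcal M$. Every initial segment of $\mathcal M$ is a disjoint union of blocks, with at most one from each $\mathcal D_i'$. Therefore
$$
\max_m\|a^m\xi\|\le\sqrt2\sum_{i,j<\Lambda}\Big(\sum_{M\in\mathcal D_i'}\sum_{J\in\mathcal D_j}\Big|\sum_{t\in J:\ r_t\in M}\epsilon_t\xi_t\Big|^2\Big)^{1/2}.
$$
By (5), each of the $\Lambda^2$ terms has $L^2$ norm at most $\Sigma$. ∎

The next lemma is the central step. It passes from deterministic coefficients to coefficients produced by the trackers.

**Lemma 5.** *For deterministic $b_t\in[-1,1]$ and $z_t\in[-2,3]$,*
$$
\mathbb E\max_{m,n}\Big|\sum_{t\le n}b_t\xi_t\,\phi\big(\psi_m(z_t)-\theta_t^m\big)\Big|\le C\big(\Lambda^3\Sigma+\gamma\Lambda^7\Sigma^2\big).
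$$

*Proof.* Let $\bar\theta^m$ and $\bar e^m$ follow (2) with all weights equal to $1$. They are deterministic. Put
$$
g_t^m=\bar e_t^m-\alpha,\qquad y_t^m=\psi_m(z_t)-\bar\theta_t^m,\qquad \delta_t^m=\theta_t^m-\bar\theta_t^m .
$$

Since $\gamma\phi'\le1$, the map $(z,\theta)\mapsto\theta+\gamma(\phi(z-\theta)-\alpha)$ is nondecreasing in both arguments. Also, $\psi_m(x)$ decreases in $m$. By induction, $\bar\theta_t^m$ is nonincreasing in $m$. Thus $y_t^m$ is a difference of two monotone functions of $m$, each bounded by $C\Lambda$. Its total variation in $m$ is at most $C\Lambda$. Since $\phi$ is Lipschitz, the same holds for $\phi(y_t^m)$ and, taking $z_t=s_t$, for $g_t^m$.

Subtracting the two recursions gives
$$
\delta_{t+1}^m=\delta_t^m+\gamma w_t(e_t^m-\bar e_t^m)+\gamma\xi_tg_t^m .
$$
By the mean value theorem, $e_t^m-\bar e_t^m=-c_t\delta_t^m$ for some $c_t\in[0,3/2]$. As $\gamma w_t\le1/2$, Lemma 3 applies on every path and gives $[\delta^m]\le3\gamma\|g^m\xi\|$.

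Let $h_\omega(\delta)=\int_0^\delta e^{-\mathrm i\omega r}dr$. This function is $1$-Lipschitz and vanishes at $0$, and
$$
\phi(y-\delta)=\phi(y)-\int\kappa(\omega)\,e^{\mathrm i\omega y}\,h_\omega(\delta)\,d\omega .
$$
Apply Lemma 2 with $f_t=h_\omega(\delta_t^m)$. On every path,
$$
\max_n\Big|\sum_{t\le n}b_t\xi_t\phi(y_t^m-\delta_t^m)\Big|
\le\|b\,\phi(y^m)\,\xi\|+3\gamma\Lambda\,\|g^m\xi\|\int|\kappa(\omega)|\,\|b\,e^{\mathrm i\omega y^m}\xi\|\,d\omega .
$$
Lemma 4 applies to $b\phi(y^m)$ and $g^m$ with $A=C\Lambda$. It applies to $be^{\mathrm i\omega y^m}$ with $A=C(1+|\omega|)\Lambda$. Take the maximum over $m$, take expectations, and use Cauchy–Schwarz on the product. ∎

We now analyze the centers. Epoch $k\ge0$ ends in the first round in which the total mass reaches $2^kW$, and the final epoch ends at $T$. Since $v_t\le W/4$, there are at most $\Lambda$ epochs. The total mass at the end of epoch $k$ is at most $(2^k+1/4)W$.

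**Lemma 6.** *For every $u\in[0,1]$,*
$$
\sum_tv_t\big(|s_t-m_t|+1/T\big)\le25\sum_tv_t|s_t-u|+2W .
$$

*Proof.* Let $\tilde m$ be the median computed at the end of epoch $k$. Scores of total mass at least $2^{k-1}W$ satisfy $|s_t-u|\ge|\tilde m-u|$. The epochs up to $k-3$ hold mass at most $2^{k-2}W$. So at least $2^{k-2}W$ of that mass lies in epochs $k-2$, $k-1$ and $k$. Epoch $k+1$ has mass at most $2^{k+1}W$. Hence
$$
\sum_{t\in\text{epoch }k+1}v_t|\tilde m-u|\le8\sum_{t\in\text{epochs }k-2,\,k-1,\,k}v_t|s_t-u| .
$$
In epoch $k+1$, use $|s_t-m_t|\le|s_t-u|+|\tilde m-u|+1/T$. Each epoch appears on the right of the display for at most three values of $k$, which gives the factor $1+24$. Epoch $0$ contributes at most $5W/4$ to $\sum v_t|s_t-m_t|$. The terms containing $1/T$ contribute at most $W/2$. ∎

*Proof of Proposition 1.*

**Coverage.** Given the past, $\mathrm{err}_t$ has mean $e_t$. Doob's inequality gives $\mathbb E\max_n|\sum_{t\le n}(\mathrm{err}_t-e_t)|\le\sqrt T$. On an interval $I$ inside an epoch with center $m$,
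$$
\sum_{t\in I}(e_t-\alpha)=\sum_{t\in I}w_t(e_t^m-\alpha)-\sum_{t\in I}\xi_te_t^m+\alpha\sum_{t\in I}\xi_t .
$$
The first sum telescopes by (2), and its absolute value is at most $2\Theta/\gamma$. Lemmas 5 and 4 bound the other two in expectation, uniformly over $I$ and $m$. Summing over at most $\Lambda$ epochs gives
$$
\mathbb E\max_n|S_n|\le C\big(\sqrt T+\Lambda^2/\gamma+\Lambda^4\Sigma+\gamma\Lambda^8\Sigma^2\big). \tag{6}
$$

**Weighted regret.** Let $\mu_m(\theta)=\mathbb E\,\psi_m^{-1}(\theta+Z_1)$. Given the past, $q_t$ has mean $\mu_t=\mu_{m_t}(\theta_t^{m_t})$ and ranges over an interval of some length $d_t$. Let $\bar\ell_t$ be the conditional mean of $\ell(q_t,s_t)$. With the covariance also taken conditionally,
$$
\bar\ell_t=(e_t-\alpha)(s_t-\mu_t)-\operatorname{Cov}(\mathrm{err}_t,q_t)\le(e_t-\alpha)(s_t-\mu_t)+e_t(1-e_t)d_t .
$$
For $u\in[0,1]$,
$$
\ell(u,s_t)=(e_t-\alpha)(s_t-u)+(\mathbf 1\{s_t>u\}-e_t)(s_t-u)\ge(e_t-\alpha)(s_t-u)+e_t(1-e_t)|s_t-u| .
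$$
Suppose $0<e_t<1$. Then the interval $[\theta_t^{m_t}-1,\theta_t^{m_t}+1]$ contains $\psi_{m_t}(s_t)$. On this interval the derivative of $\psi_{m_t}^{-1}$ is at most $e^{0.02}\sqrt{T^{-2}+(s_t-m_t)^2}/100$. Hence $d_t\le(|s_t-m_t|+1/T)/25$. Subtract the two displays, multiply by $w_t$, and apply Lemma 6:
$$
\sum_tw_t\big(\bar\ell_t-\ell(u,s_t)\big)\le\sum_tw_t(e_t-\alpha)(u-\mu_t)+W .
$$

In an epoch with center $m$, let $P(\theta)=\int_0^\theta(\mu_m(r)-u)\,dr$. By Lemma 1, $|P|\le3\Theta$ and $P''\le1$ on $[-\Theta,\Theta]$. Taylor's theorem gives
$$
\gamma w_t(e_t-\alpha)(u-\mu_t)\le P(\theta_t^m)-P(\theta_{t+1}^m)+\gamma^2w_t^2/2 .
$$
Therefore, on every path and for all $u\in[0,1]$,
$$
\sum_tw_t\big(\bar\ell_t-\ell(u,s_t)\big)\le\frac{6\Theta\Lambda}{\gamma}+\frac\gamma2\sum_tw_t^2+W. \tag{7}
$$

**Removing the weights.** Put $b_t(z)=\mathbf 1\{z<s_t\}-\alpha$. Since $\ell(q,s_t)-\ell(u,s_t)=\int_q^ub_t(z)\,dz$,
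$$
\bar\ell_t-\ell(u,s_t)=\int_{-2}^3b_t(z)\Big(\phi\big(\psi_{m_t}(z)-\theta_t^{m_t}\big)-\mathbf 1\{u<z\}\Big)dz. \tag{8}
$$
Multiply by $\xi_t$ and sum over $t$. For each $z$, split the first term into epochs and apply Lemma 5. For the second term, use $\mathbb E|\sum_tb_t(z)\xi_t|\le\Sigma$. This gives
$$
\mathbb E\sup_u\Big|\sum_t\xi_t\big(\bar\ell_t-\ell(u,s_t)\big)\Big|\le C\big(\Lambda^4\Sigma+\gamma\Lambda^8\Sigma^2\big).
$$
Finally, $\sum_t(\ell(q_t,s_t)-\bar\ell_t)$ is a martingale with increments bounded by $3$, so its expected absolute value is at most $3\sqrt T$.

Combine these bounds with (6) and (7). Inequality (3) follows from
$$
\mathbb E\sum_tw_t^2\le2T+2\Sigma^2,\qquad W\le\frac1\gamma,\qquad \sqrt T\le\frac1\gamma+\gamma T,\qquad \Lambda^4\Sigma\le\frac1\gamma+\gamma\Lambda^8\Sigma^2. \qquad ∎
$$

### A.1 Special Case: Known Conditional Probabilities

In the model of Zhao et al., $\xi_t=\mathrm{obs}_t/p_t-1$ is a martingale difference, so $\Sigma^2=\sum_t\mathbb E(1/p_t-1)$. The quantity $e_t-\alpha$ and the first term of the integrand in (8) are predictable and bounded by $1$. Their $\xi$-weighted sums are therefore martingales with second moment at most $\Sigma^2$. Doob's inequality replaces Lemma 5, and (3) holds without the factor $\Lambda^8$. After tuning, the bound is $O\big(\Lambda(\sum_t\mathbb E\,p_t^{-1})^{1/2}+\Lambda^2W\big)$.

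## B Proof of Proposition 2

Let $\sigma=\alpha(1-\alpha)$. We use constant inputs and random scores that are independent of the feedback. A lower bound on the average then holds for some fixed sequence.

*Proof of (a).* Set $k=T/b$, $\tau=\sigma^2/16$ and $\beta=\frac12\min\{1,(pk)^{-1/2}\}$. Under $\mathbb P_\nu$, give the blocks independent signs with mean $\nu\in\{0,\pm\beta\}$. Given the signs, draw the scores independently, with density $1+\tau\epsilon(2s-1)$ on $[0,1]$ in a block of sign $\epsilon$. Such a score exceeds $u\in[0,1]$ with probability $1-u+\tau\epsilon u(1-u)$.

Let $u_t$ be $q_t$ clipped to $[0,1]$. Given the signs and the past, the expected excess loss over the threshold $1-\alpha$ is at least $(u_t-1+\alpha)^2/2-\tau/4$. If $c\le\sigma^2/64$, the regret assumption and Cauchy–Schwarz give
$$
\sum_t\mathbb E_0|u_t-1+\alpha|\le\sigma T/4 .
$$
Let $N=\sum_t(1-\mathrm{obs}_t)u_t(1-u_t)$. Since $u(1-u)$ is $1$-Lipschitz and $p\le1/2$, we have $\mathbb E_0N\ge\sigma T/4$. Since $N\le T/4$, it follows that $\mathbb P_0(N\ge\sigma T/8)\ge\sigma/2$.

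Let $\mathcal T$ consist of the learner's randomness, the feedback pattern, and the signs and scores of the observed blocks. It determines all thresholds. Given $\mathcal T$, the unobserved blocks keep their prior law. Thus
$$
\mathbb E_\nu[S_T\mid\mathcal T]=A+\nu\tau N,
$$
where $A$ is a function of $\mathcal T$ that does not depend on $\nu$. For one of $\nu=\pm\beta$, the event $F=\{|A+\nu\tau N|\ge\beta\tau\sigma T/8\}$ therefore has $\mathbb P_0(F)\ge\sigma/4$.

The likelihood ratio on $\mathcal T$ involves only the observed signs, and
$$
\mathbb E_\nu\Big(\frac{d\mathbb P_0}{d\mathbb P_\nu}\Big)^2=\Big(1-p+\frac p{1-\beta^2}\Big)^k\le e^{4pk\beta^2/3}\le2 .
$$
Cauchy–Schwarz gives $\mathbb P_\nu(F)\ge\sigma^2/32$. By Jensen's inequality, $\mathbb E_\nu|S_T|\ge\tau\sigma^3\beta T/256$. It remains to note that $2\beta T\ge\min\{T,\Sigma\}$. ∎

*Proof of (b).* Let the first $T-b$ scores be independent Bernoulli$(\alpha)$ variables. Let the last $b$ scores all equal one further independent Bernoulli$(\alpha)$ variable $Y$. A threshold independent of such a score has expected loss at least $\sigma$, with equality for thresholds in $[0,1]$.

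The comparator $u=Y$ therefore has expected total loss $\sigma(T-b)$. With probability $1/2$ the learner never sees $Y$, so its expected total loss is at least $\sigma(T-b)+\sigma b/2$. The claim follows from $\Sigma\le\sqrt2\,b$. ∎

## C Proof of Proposition 3

Extend the feedback to a two-sided stationary process, with shift $\mathsf S$. We use two results from ergodic theory.

**The Kronecker factor** (Einsiedler & Ward, 2011, Chapter 6). There are a compact metrizable abelian group $G$, an element $g$ generating a dense subgroup, and a Haar-distributed $G$-valued random variable $\pi$ with the following properties. First, $\pi\circ\mathsf S=\pi+g$. Second, the square-integrable functions of $\pi$ form the closed span of the eigenfunctions of $\mathsf S$. Third, $(tg)_{t\ge1}$ is equidistributed in $G$.

**The uniform Wiener–Wintner theorem** (Bourgain, 1990; see Assani, 2003). If $X$ is bounded and $\mathbb E[X\mid\pi]=0$, then almost surely
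$$
\sup_\omega\Big|\frac1n\sum_{t\le n}(X\circ\mathsf S^t)\,e^{\mathrm i\omega t}\Big|\to0 .
$$

Write $\rho(\pi)=\mathbb E[\mathrm{obs}_0\mid\pi]$. Let $U_n$ be the value of $U(\lambda)$ that Algorithm 2 obtains from the pattern $(\mathrm{obs}_1,\dots,\mathrm{obs}_n)$.

**Lemma 7.** *If there is no blind spot, then $\mathbb E\,U_n\to0$.*

*Proof.* We first show that
$$
\int_V\rho>0\quad\text{for every nonempty open }V\subseteq G. \tag{9}
$$
Suppose the integral vanishes for some such $V$. Choose nonempty open sets with $V_1+V_2\subseteq V$. By equidistribution, $H=\{t\ge1:tg\in V_2\}$ has positive lower density. For $t\in H$,
$$
\mathbb P(\mathrm{obs}_t=1,\ \pi\in V_1)\le\mathbb P(\mathrm{obs}_t=1,\ \pi\circ\mathsf S^t\in V)=\int_V\rho=0 .
$$
Since $\mathbb P(\pi\in V_1)>0$, the set $H$ is a blind spot. This proves (9), which is all that the rest of the proof uses.

Consider the convex cone of Fourier transforms $\widehat{f\rho}\in c_0(\hat G)$, where $f\ge0$ is bounded and measurable. We claim that $\hat1$ lies in its closure. If not, the Hahn–Banach theorem gives a separating functional with summable coefficients $c_\chi$. The continuous function $\varphi=\operatorname{Re}\sum_\chi c_\chi\bar\chi$ then satisfies
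$$
\int\varphi>0\ge\int\varphi f\rho\quad\text{for all such }f.
$$
Taking $f=\mathbf 1\{\varphi>0\}$ contradicts (9).

Fix $\varepsilon\in(0,1/6)$. Choose $f$ so that all Fourier coefficients of $f\rho-1$ have modulus at most $\varepsilon$. Choose a trigonometric polynomial $Q$ within $\varepsilon$ of $f\rho-1$ in $L^1(G)$. Its coefficients have modulus at most $2\varepsilon$. With $\pi_t=\pi+tg$ and $w_t=\mathrm{obs}_tf(\pi_t)$,
$$
w_t-1=(\mathrm{obs}_t-\rho(\pi_t))f(\pi_t)+(f\rho-1-Q)(\pi_t)+Q(\pi_t).
$$
Apply $\limsup_n\sup_\omega|\frac1n\sum_{t\le n}(\cdot)e^{\mathrm i\omega t}|$ to each term. Almost surely:

- The first term gives $0$, by the uniform Wiener–Wintner theorem.
- The second gives at most $\varepsilon$, by the ergodic theorem.
- The third gives at most $2\varepsilon$. The finitely many frequencies $\chi(g)$ occurring in $Q$ are distinct. So for each $\omega$, all but at most one of the geometric sums are bounded by a constant independent of $n$ and $\omega$.

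In particular, $\limsup_n|\frac1n\sum_{t\le n}w_t-1|\le3\varepsilon$. Normalizing $(w_t/n)_{t\le n}$ to a probability vector thus changes it by at most $3\varepsilon+o(1)$ in $\ell^1$. This vector is supported on observed positions, so $\limsup_nU_n\le6\varepsilon$ almost surely. Let $\varepsilon\to0$, and use $U_n\le2$ and bounded convergence. ∎

For a weakly mixing process, $G$ is trivial, so (9) holds whenever $\mathbb E\,\mathrm{obs}_1>0$.

*Proof that (a) implies (b).* For block $k$ and its weights $\lambda$, set
$$
\Delta_k=\sup_{x\in\mathbb R}\Big|\sum_j\Big(\lambda_j-\frac1n\Big)\mathbf 1\{s_{t_{k,j}}>x\}\Big| .
$$
By stationarity, the feedback pattern in the block is independent of $R$ and has the law of $(\mathrm{obs}_1,\dots,\mathrm{obs}_n)$. The block lies in the deterministic window $J=\{(k-1)n+1,\dots,(k+1)n\}$. For a fixed $A\subseteq J$, averaging over $R$ and applying Parseval's identity to the convolution gives
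$$
\mathbb E\Big[\Big|\sum_j\Big(\lambda_j-\frac1n\Big)\mathbf 1_A(t_{k,j})\Big|^2\ \Big|\ \lambda\Big]\le\frac{|A|}n\,U(\lambda)^2\le2U(\lambda)^2 .
$$

Sort $J$ by decreasing score, so that each set $\{t\in J:s_t>x\}$ is an initial segment. Fix an integer $L\ge1$. Choose initial segments $\emptyset=A_0\subseteq\dots\subseteq A_L=J$ whose consecutive sizes differ by at most $\lceil2n/L\rceil$. Every initial segment lies between two consecutive ones, and $\lambda\ge0$. Hence
$$
\mathbb E\,\Delta_k\le\sqrt{2L}\,\mathbb E\,U_n+2/L+1/n .
$$
By Lemma 7, $\mathbb E\,\Delta_k\to0$ uniformly over $k$ and over the data.

Let $\hat g_k=\sum_j\lambda_j(\mathrm{err}_{t_{k,j}}-\alpha)$. It differs from the block average of $\mathrm{err}_t-\alpha$ by at most $2\Delta_k$. The thresholds stay in $[-1,2]$, because steps have size at most $1$ and never point away from $[0,1]$ when taken from outside it. Telescoping $q^{(k)}$ and $(q^{(k)}-u)^2$ gives, for $u\in[0,1]$,
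$$
\Big|\sum_k\hat g_k\Big|\le2\sqrt K,\qquad \sum_k\hat g_k\big(u-q^{(k)}\big)\le\sqrt K .
$$
By convexity, $\ell(q_t,s_t)-\ell(u,s_t)\le(\mathrm{err}_t-\alpha)(u-q_t)$. Fewer than $2n$ rounds lie outside the blocks. So both $|S_T|$ and $\mathrm{Reg}_T$ are at most
$$
2n+2n\sqrt K+4n\sum_k\Delta_k,
$$
whose expectation is $o(T)$. ∎

*Proof that (b) implies (c).* On i.i.d. uniform scores, the expected regret is at least $\frac12\sum_t\mathbb E(u_t-1+\alpha)^2$, where $u_t$ is $q_t$ clipped to $[0,1]$. So Algorithm 2 is consistent. ∎

*Proof that (c) implies (a).* Suppose $H$ is a blind spot, and let $F$ be the event that no round of $H$ is observed. Take constant inputs and i.i.d. uniform scores $s_t$. Define $s_t'=1$ for $t\in H$ and $s_t'=s_t$ otherwise. Run the algorithm on both sequences, with the same feedback and internal randomness.

On $F$ the two runs use the same thresholds, and
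$$
S_T'-S_T=\sum_{t\in H,\ t\le T}\mathbf 1\{s_t\le q_t<1\}.
$$
The score $s_t$ is independent of $(q_t,\mathbf 1_F)$. Consistency therefore gives
$$
\mathbb E\big[\mathbf 1_F(S_T'-S_T)\big]=(1-\alpha)\,\mathbb P(F)\,|H\cap[1,T]|+o(T),
$$
which grows linearly in $T$. But coverage on every fixed sequence, together with bounded convergence, gives $\mathbb E|S_T|+\mathbb E|S_T'|=o(T)$. This is a contradiction. ∎
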